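# Universal Error Bars for Empirical First-Passage Times of Stationary Processes, up to a Reweighting of the Initial Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the textbook ($\chi^2$) error bar of the empirical first-passage time, derived for exponential kinetics, has a rigorous meaning for every stationary process that reaches its target. The process need not be reversible, ergodic, or Markovian. Consider $n\ge2$ independent realizations started in the stationary state outside the target. The interval of nominal level $1-2\alpha$ contains, with at least this probability, the exact mean first-passage time of the *same dynamics* started from a reweighted initial ensemble. The squared Hellinger distance of this ensemble from the stationary one is at most $\ln(7/\alpha)/(n-1)$, and at most $\ln(1/\alpha)/n$ for reversible Markov dynamics with a discrete spectrum. A reweighting of this order is unavoidable for any finite error bar computed from the $n$ times. For Markov processes we also construct ordinary confidence intervals, without reweighting, for the mean first-passage time from a single state drawn from the stationary ensemble, using additional runs from that state. No time-scale of the dynamics has to be known.

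---

Kinetic rates are inferred from the time $\tau$ that a process needs to reach a target for the first time. Experiments and simulations often yield only a few such events, so the *empirical first-passage time* $\overline\tau_n\equiv\sum_{i=1}^n\tau_i/n$ needs an error bar that can be trusted at small $n$.

Bebon and Godec [1,2] bounded the deviations of $\overline\tau_n$ from the mean $\langle\tau\rangle$ for all $n$ and reversible ergodic Markov dynamics, leaving irreversible and non-ergodic dynamics open. Their bounds measure errors in units of the longest first-passage time-scale $1/\mu_1$. An error bar in seconds thus requires a bound on $1/\mu_1$, which the data do not supply. Related results need similar input. Concentration inequalities for currents [3], exponential approximations of first-passage statistics [4,5], and guarantees for local estimators of hitting times [6] involve a relaxation or mixing time. Certifying such a time from data requires exploring the entire state space [7].

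This difficulty is fundamental. A trap that no realization has visited can make $\langle\tau\rangle$ arbitrarily large, an instance of the Bahadur–Savage phenomenon [8]. Model-free lower confidence limits exist [9], but upper limits do not. A common alternative is to assume two-state kinetics and quote the $\chi^2$ interval [10]

$$\mathcal I_n\equiv\left[\frac{n\overline\tau_n}{\gamma_+},\ \frac{n\overline\tau_n}{\gamma_-}\right],\qquad \mathbb P(R\le\gamma_-)=\mathbb P(R\ge\gamma_+)=\alpha, \tag{1}$$

where $R$ is a sum of $n$ independent unit exponentials. As an interval for $\langle\tau\rangle$ it is not robust [11], and its stability bounds are informative only for nearly exponential statistics [12].

Here we show that, for stationary dynamics, all of this failure can be moved into the *initial condition*. With probability at least $1-2\alpha$, the interval $\mathcal I_n$ contains the exact mean first-passage time from an initial ensemble at squared Hellinger distance $\mathcal O(\ln(1/\alpha)/n)$ from the stationary one. We prove that neither the width of the interval nor the order of this distance can be improved. We then show that for Markov dynamics hidden traps do not prevent ordinary confidence intervals for the mean first-passage time from a *typical* initial state.

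Our first statement has the form of a backward error analysis [13]. Perturbing the *law of the data* is a familiar device [14–16], but here it would mean changing the dynamics under study. We keep the dynamics fixed, and this is possible only because of stationarity. A process launched from one prescribed state leaves nothing to reweight, while its first-passage time can have any distribution.

*Setup.—*Let $x_t$, $t\in\mathbb R$, be a stationary process and $a$ a target set. Let $Z$ be the closure of $\{t:x_t\in a\}$, assumed measurable as a random closed set. The first-passage time and the *age*, i.e., the time since the last visit, are

$$\tau\equiv\inf\{t\ge0:t\in Z\},\qquad A\equiv\inf\{t\ge0:-t\in Z\}.$$

We assume throughout that $\tau<\infty$ almost surely and that $\tau>0$ has positive probability. As in [1] we exclude starts in the target, so probabilities $\mathbb P$ and averages $\langle\cdot\rangle$ are conditioned on $\tau>0$. The $\tau_i$ are independent copies of $\tau$, and $0<\alpha\le1/2$. No moment of $\tau$ is assumed finite.

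The survival probability $S(t)\equiv\mathbb P(\tau>t)$ has a density $\wp\equiv-S'$ that is positive wherever $S>0$. The age has the same density, and for every function $W\ge0$

$$\langle W(A)\,\tau\rangle=\int_0^\infty W(t)S(t)\,dt . \tag{2}$$

This classical relation is a form of Kac's recurrence formula [17] (see Appendix I). It states that the mean first-passage time at age $t$ is $h(t)\equiv S(t)/\wp(t)$.

A *preparation* is a weight $W=W(A)\ge0$ with $\langle W\rangle=1$. It depends only on the past and leaves the subsequent evolution untouched. Its mean first-passage time and its *overlap* with the stationary ensemble are

$$\langle\tau\rangle_W\equiv\langle W\tau\rangle,\qquad \mathcal B(W)\equiv\langle\sqrt W\rangle ,$$

and $1-\mathcal B$ is the squared Hellinger distance.

For a Markov process let $\tilde p$ be the stationary distribution with the target excluded, and let $u(x)$ be the mean first-passage time from $x$. A preparation then amounts to the initial distribution $p_0(x)=\langle W|x_0=x\rangle\,\tilde p(x)$. The Markov property gives $\langle\tau\rangle_W=\int u\,p_0$, and Jensen's inequality gives $\int\sqrt{p_0\tilde p}\ge\mathcal B(W)$.

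For $0<b<1$ let $\mathcal M(b)$ be the set of finite values of $\langle\tau\rangle_W$ over all preparations with $\mathcal B(W)\ge b$. It is non-empty, since $W\propto\mathbb 1_{A\le T}$ qualifies for large $T$. It is an interval, since $\mathcal B$ is concave. We denote its endpoints by $m_-\le m_+\le\infty$.

*Universal error bars.—*Our first main result is the following.

**Theorem 1.** *Assume one of the following.*

*(i) The process is any stationary process as above, $n\ge2$, and $b=(\alpha/7)^{1/(n-1)}$.*

*(ii) In addition to stationarity, $S(t)=\sum_kw_k{\rm e}^{-\mu_kt}$ with $w_k\ge0$, $w_1>0$, and $\mu_k\ge\mu_1>0$, as for the reversible processes of [1]. Here $n\ge1$ and $b=\alpha^{1/n}$.*

*Then*

$$\mathbb P(n\overline\tau_n\le\gamma_-m_-)\le\alpha,\qquad \mathbb P(n\overline\tau_n\ge\gamma_+m_+)\le\alpha . \tag{3}$$

*Consequently, with probability at least $1-2\alpha$ there is a preparation with $\mathcal B(W)\ge b$ and $\langle\tau\rangle_W\in\mathcal I_n$.*

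The last assertion follows because, outside the two events in Eq. (3), the intervals $\mathcal I_n$ and $\mathcal M(b)$ intersect. Cases (i) and (ii) are proved in Appendices II and III.

The mechanism is as follows. The variable $\xi\equiv-\ln S(\tau)$ is a unit exponential, and $d\tau/d\xi=h(\tau)$. Every first-passage time is thus an exponential clock read with a variable conversion factor. By Eq. (2) this factor is itself a mean first-passage time of part of the initial ensemble. A deviation of $\overline\tau_n$ therefore comes either from the clocks, which is two-state noise, or from an unrepresentative mix of conversion factors, which is a reweighted preparation. The same change of variables underlies concentration for the exponential measure [18]. Most of the work goes into retaining the exact quantiles $\gamma_\pm$, which a Cramér–Chernoff argument would lose.

The table gives the numbers at 90% confidence ($\alpha=0.05$). The last column is the limit for any method, derived below.

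| $n$ | $\mathcal I_n/\overline\tau_n$ | $b$, case (i) | $b$, case (ii) | upper limit on $b$ |
|---|---|---|---|---|
| 10 | $[0.64,\,1.84]$ | 0.577 | 0.741 | 0.861 |
| 30 | $[0.76,\,1.39]$ | 0.843 | 0.905 | 0.951 |
| 100 | $[0.85,\,1.19]$ | 0.951 | 0.970 | 0.985 |

Theorem 1 does not assert that $\mathcal I_n$ contains $\langle\tau\rangle$, and the preparation it provides depends on the process and on the sample. If $h$ is unbounded, then $m_+=\infty$ and only the first inequality in Eq. (3) has content. That inequality concerns the upper confidence limit, which is the one obstructed by hidden traps.

*Deviations from the stationary mean.—*Information about the spread of $h$ converts Eq. (3) into ordinary deviation bounds. Suppose $h(A)$ has finite variance $\sigma_h^2$, and let $\delta h\equiv h(A)-\langle\tau\rangle$ and $\eta^2\equiv1-b^2$. For $\mathcal B(W)\ge b$ write $\sqrt W=\mathcal B+X$, so that $\langle X\rangle=0$ and $\langle X^2\rangle\le\eta^2$. Then $\langle\tau\rangle_W-\langle\tau\rangle=2\mathcal B\langle X\,\delta h\rangle+\langle X^2\delta h\rangle$, and the Cauchy–Schwarz inequality yields

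$$m_-\ge(1-\eta^2)\langle\tau\rangle-2\eta\sigma_h,\qquad m_+\le\langle\tau\rangle+2\eta\sigma_h+\eta^2\operatorname*{ess\,sup}h . \tag{4}$$

In case (ii) we have $h\le1/\mu_1$, which recovers the error scale $\mu_1^{-1}n^{-1/2}$ of [1]. For any stationary Markov process $h(A)=\langle u(x_0)|A\rangle$. Hence $\sigma_h^2$ and the supremum of $h$ may be replaced by the variance and the supremum of $u(x_0)$. Equations (3) and (4) thus provide non-asymptotic deviation bounds for irreversible and non-ergodic dynamics.

*Optimality.—*To make the converse statements stronger, we now admit every initial distribution $p_0$ that has a density with respect to $\tilde p$. Call a finite upper limit $U(\tau_1,\dots,\tau_n)$ *$b$-valid* for a Markov process if

$$\mathbb P\Big(U<\inf\Big\{\textstyle\int u\,p_0:\int\sqrt{p_0\tilde p}\ge b\Big\}\Big)\le\alpha .$$

For $b=1$ this is an ordinary upper confidence limit for $\langle\tau\rangle$. Theorem 1 shows that $n\overline\tau_n/\gamma_-$ is $b$-valid for the values of $b$ stated there. Our second main result, proved in Appendix IV, limits any improvement.

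**Theorem 2.**

*(a) If $U$ is $b$-valid for all reversible three-state jump processes, then $b\le\alpha^{1/(2n)}$.*

*(b) If $c\,\overline\tau_n$ is $b$-valid for a two-state jump process, for whichever $b$, then $c\ge n/\gamma_-$.*

*(c) Let $C,\ell\ge0$. If $(1+C/\sqrt n)\,\overline\tau_n$ is ${\rm e}^{-\ell/n}$-valid for all stationary Markov processes and all large $n$, then $\ell\ge z_\alpha^2/2$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal distribution.*

By (a), a reweighting cannot be avoided, and no method improves the exponent in Theorem 1(ii) by more than a factor of two. By (b) and its analogue for the lower limit, the factors in Eq. (1) cannot be tightened. Finally, Theorem 1(i) achieves every $\ell>\ln(7/\alpha)$, while $z_\alpha^2/2\sim\ln(1/\alpha)$ as $\alpha\to0$. Its exponent is therefore asymptotically sharp at high confidence among error bars of the form (c).

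*Individual initial states.—*Simulations often launch many runs from one equilibrated configuration $x$. The relevant mean is then $u(x)$. A hidden trap could apparently inflate $u(x)$ just as it inflates $\langle\tau\rangle$, but stationarity allows this for only a few $x$. Let $u_T(x)\le u(x)$ be the mean of $\min(\tau,T)$ from $x$, and let $\tau_n^+\equiv\max_i\tau_i$. Our third main result is proved in Appendix V.

**Theorem 3.** *For every stationary Markov process as above and all $T,\varepsilon>0$,*

$$\tilde p\,\{x:u(x)>(1+\varepsilon)u_T(x)\}\le(1+1/\varepsilon)\,S(T). \tag{5}$$

*The constant is optimal, even for reversible dynamics.*

*Further, draw $x$ from $\tilde p$ independently of $\tau_1,\dots,\tau_n$. Launch $k$ independent runs from $x$, stop each at the target or at time $\tau_n^+$, and let $\hat u$ be their average duration. With $\Delta\equiv\tau_n^+\sqrt{\ln(2/\alpha)/(2k)}$,*

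$$\mathbb P\big(\hat u-\Delta\le u(x)\le(1+\varepsilon)(\hat u+\Delta)\big)\ge1-\alpha-\frac{1+1/\varepsilon}{n+1}, \tag{6}$$

*where the probability includes the draw of $x$.*

Equation (6) is an ordinary confidence interval for an untruncated mean first-passage time, with the observed $\tau_n^+$ in the role of the unknown $1/\mu_1$. At a fixed confidence level one may take $\varepsilon=\mathcal O(1/n)$, and $\Delta\to0$ as $k\to\infty$. Even without further runs, Eq. (5) gives $u(x)\le2\tau_n^+$ with probability at least $(n-1)/(n+1)$. By Theorem 2(a), no statement of this kind holds for the average $\int u\,\tilde p=\langle\tau\rangle$.

Equation (5) follows from Hopf's maximal lemma [19], used as in the proof of the ratio ergodic theorem [20]. A different maximal inequality was used in [21] to single out good starting states in the study of mixing.

*Conclusion.—*A sample of stationary first-passage times cannot certify their mean from above. It does certify, with exactly the two-state error bar, the mean first-passage time of a nearby preparation, whatever the stationary dynamics may be. Beyond two-state noise, the uncertainty of $\overline\tau_n$ is therefore sensitivity to the initial ensemble. For Markov dynamics the same sample, supplemented by restarted runs, certifies the mean from a typical initial state. We leave open whether $b=\alpha^{1/n}$ suffices for all stationary processes, and how to treat censored data or successive passages along one trajectory.

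*Appendix I: The age identity.—*For $s,t\ge0$ the event $\{A>s,\tau>t\}$ means that $Z$ misses $[-s,t]$. By stationarity,

$$\mathbb P(A>s,\tau>t)=S(s+t). \tag{7}$$

Setting $t=0$ shows that $A$ and $\tau$ have the same law. For $s<s'$ the difference $S(s+t)-S(s'+t)=\mathbb P(s<A\le s',\tau>t)$ is non-increasing in $t$, so $S$ is convex. Since $S$ is also right-continuous and tends to zero, it has a non-increasing density that is positive wherever $S>0$.

Integrating Eq. (7) over $t$ gives Eq. (2) for $W=\mathbb 1_{(s,\infty)}$, and hence for all measurable $W\ge0$.

Finally, $Z$ has at most countably many gaps. By stationarity and Fubini's theorem, time $0$ is almost surely not the endpoint of a gap. Thus $A$ is almost surely determined by the past.

*Appendix II: Proof of Theorem 1(i).—*We cut the deviation event into slices and construct a preparation from each. Large slices yield large overlaps, so the definition of $m_\pm$ forces the slices to be small.

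We use the sharp form of Young's inequality [22]. For $n\ge2$, $p=n/(n-1)$, and $0\le\varphi\in L^p(\mathbb R)$, the $n$-fold convolution satisfies, at every $r$,

$$\varphi^{*n}(r)\le Y_n\|\varphi\|_p^n,\qquad Y_n\equiv\frac1{\sqrt n}\Big(\frac n{n-1}\Big)^{(n-1)/2}\le\sqrt{\frac{\rm e}{n}}. \tag{8}$$

*Step 1: Slices.* Write $\tau_i=F(\xi_i)$, where $F$ is the inverse of $-\ln S$ and the $\xi_i$ are independent unit exponentials. Their sum has the log-concave density $f(r)=r^{n-1}{\rm e}^{-r}/(n-1)!$. We treat both tails together, with

$$\begin{aligned}&\text{left tail:}&&\gamma=\gamma_-,&&\mathcal E=\{\xi\in\mathbb R_+^n:\textstyle\sum_iF(\xi_i)<\gamma m_-\},\\ &\text{right tail:}&&\gamma=\gamma_+,&&\mathcal E=\{\xi\in\mathbb R_+^n:\textstyle\sum_iF(\xi_i)>\gamma m_+\}.\end{aligned}$$

As $\overline\tau_n$ has no atoms, it suffices to prove $\mathbb P(\mathcal E)\le\alpha$.

Let $v(r)$ be the volume of the slice $\mathcal E\cap\{\sum_i\xi_i=r\}$ in the coordinates $\xi_1,\dots,\xi_{n-1}$, and put $j(r)\equiv{\rm e}^{-r}v(r)$. Then $j\le f$ and $\mathbb P(\mathcal E)=\int j(r)\,dr$.

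Suppose $v(r)>0$. The uniform distribution on the slice is invariant under permutations. All $n$ coordinates therefore share one density $g$, which is bounded, is supported in $[0,r]$, and has mean $r/n$. Let $H\equiv-\int g\ln g$. We apply Eq. (8) to $\varphi=g^{1/p}$, restrict the convolution integral to the slice, and use Jensen's inequality, as in [23]. This gives $v(r){\rm e}^{-(n-1)H}\le Y_n$, that is,

$$(n-1)H\ge r+\ln j(r)-\ln Y_n. \tag{9}$$

*Step 2: A weight for each slice.* Let $G(\xi)\equiv\int_\xi^\infty g$ and define

$$W_r(t)\equiv G(-\ln S(t))/S(t).$$

Since $-\ln S(A)$ is a unit exponential, and by Eq. (2),

$$\langle W_r\rangle=\int_0^\infty G\,d\xi=\frac rn,\qquad \langle W_r\tau\rangle=\int G(-\ln S(t))\,dt=\int Fg\,d\xi . \tag{10}$$

The last integral is the average of $\sum_iF(\xi_i)/n$ over the slice. It is finite. It is below $\gamma m_-/n$ for the left tail and above $\gamma m_+/n$ for the right tail.

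Next, $\langle\sqrt{W_r}\rangle=\int\sqrt{G{\rm e}^{-\xi}}\,d\xi$ is at least the $g$-average of $\sqrt{G{\rm e}^{-\xi}}/g$. Jensen's inequality and $\int g\ln G=-1$ give

$$\ln\langle\sqrt{W_r}\rangle\ge H-\frac12-\frac r{2n}. \tag{11}$$

*Step 3: Mixing two slices.* Take $r_1,r_2$ with $j(r_1),j(r_2)>0$, take $\kappa\in[0,1]$, and set $\bar r=\kappa r_1+(1-\kappa)r_2$. By Eq. (10),

$$W=\frac n{\bar r}\,\big[\kappa W_{r_1}+(1-\kappa)W_{r_2}\big]$$

is a preparation. Concavity of the square root and the arithmetic–geometric mean inequality give $\mathcal B(W)\ge\sqrt{n/\bar r}\,\langle\sqrt{W_{r_1}}\rangle^\kappa\langle\sqrt{W_{r_2}}\rangle^{1-\kappa}$. Inserting Eqs. (9) and (11), we obtain

$$\mathcal B(W)^{n-1}\ge\frac{j(r_1)^\kappa j(r_2)^{1-\kappa}}{\Psi(\bar r)},\qquad \Psi(r)\equiv Y_n\Big(\frac{{\rm e}r}n\Big)^{(n-1)/2}{\rm e}^{-(n+1)r/(2n)} .$$

From now on we use the coordinate $y=\gamma-r$ for the left tail and $y=r-\gamma$ for the right tail, and regard $j,f,\Psi$ as functions of $y$, extended by zero. In both cases $\int_{y>0}f=\alpha$.

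If $\bar y=\kappa y_1+(1-\kappa)y_2\le0$, then Eq. (10) gives $\langle\tau\rangle_W<m_-$ for the left tail and $\langle\tau\rangle_W>m_+$ for the right tail. Either way $\mathcal B(W)<b$. Since $b^{n-1}=\alpha/7$,

$$j(y_1)^\kappa j(y_2)^{1-\kappa}\le\frac\alpha7\,\Psi(\bar y)\qquad\text{whenever }\bar y\le0. \tag{12}$$

*Step 4: Constants.* The maximum of $\Psi$ is attained at $r=n(n-1)/(n+1)$. Because $(1+1/n)^{n-1}\ge3/2$,

$$\max\Psi=n^{-1/2}(1+1/n)^{-(n-1)/2}\le\sqrt{2/(3n)}.$$

With $\nu=(n+1)/2$, Stirling's bound $\Gamma(\nu)\le\sqrt{2\pi/\nu}\,(\nu/{\rm e})^\nu{\rm e}^{1/(12\nu)}$ gives

$$\int\Psi=nY_n{\rm e}^{\nu-1}\frac{\Gamma(\nu)}{\nu^{\nu}}\le\sqrt{\frac{4\pi}{\rm e}}\sqrt{\frac n{n+1}}\;{\rm e}^{\frac1{6(n+1)}}\le\sqrt{\frac{4\pi}{\rm e}}<2.17 .$$

Let $\alpha\rho$ be the value of $f$ at $y=0$. Tail integrals of a log-concave density are log-concave, so

$$\int_{y>y_0}f\le\alpha\,{\rm e}^{-\rho y_0}\qquad(y_0\ge0). \tag{13}$$

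For the same reason the ratio of $f$ to its tail integral increases with $y$. As $\alpha\le1/2$, it follows that $\rho$ is at least twice the value of $f$ at the median. The median lies between the mode $r=n-1$ and $r=n$ [24]. Hence

$$\rho\ge\frac{2n^n{\rm e}^{-n}}{n!}\ge\frac{2{\rm e}^{-1/24}}{\sqrt{2\pi n}}.$$

Since ${\rm e}^{1/24}\sqrt{4\pi/3}/14<0.16$, we arrive at

$$\frac\alpha7\max\Psi\le J\equiv0.16\,\alpha\rho,\qquad \frac\alpha7\int\Psi\le0.31\,\alpha . \tag{14}$$

*Step 5: Summing the slices.* If $j$ vanishes for all $y<0$, then $\mathbb P(\mathcal E)\le\int_{y>0}f=\alpha$. Otherwise define

$$\lambda\equiv\inf\big\{|y|^{-1}\ln[J/j(y)]:\ y<0,\ j(y)>0\big\}<\infty .$$

Equation (12) with $y_1=y_2$ and Eq. (14) show that $\lambda\ge0$ and $\int_{y<0}j\le0.31\alpha$.

For $y_1>0>y_2$ with $j(y_1),j(y_2)>0$, choose $\kappa$ such that $\bar y=0$. Equations (12) and (14) then give $y_1^{-1}\ln[j(y_1)/J]\le|y_2|^{-1}\ln[J/j(y_2)]$. Together with the definition of $\lambda$, this implies

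$$j(y)\le J{\rm e}^{\lambda y}\qquad\text{for all }y\ne0. \tag{15}$$

If $\lambda\le\rho$, we split $\int j$ at $0$ and at $y_0=\ln(5/2)/\rho$. We use Eq. (15) on $(0,y_0)$, and $j\le f$ with Eq. (13) beyond $y_0$. This gives

$$\mathbb P(\mathcal E)\le(0.31+0.24+0.40)\,\alpha<\alpha.$$

If $\lambda>\rho$, we use Eq. (15) for all $y<1/\lambda$ and Eq. (13) beyond. With $\vartheta=\rho/\lambda\in(0,1)$,

$$\mathbb P(\mathcal E)\le\alpha\,(0.16\,{\rm e}\,\vartheta+{\rm e}^{-\vartheta})\le\alpha,$$

because the bracket is convex in $\vartheta$, equals $1$ at $\vartheta=0$, and is below $1$ at $\vartheta=1$. ∎

*Appendix III: Proof of Theorem 1(ii).—*Here exponential weights suffice. The Laplace transform $\phi(s)\equiv\langle{\rm e}^{-s\tau}\rangle$ is finite for $s>-\mu_1$ and diverges as $s\downarrow-\mu_1$. For $s>-\mu_1$ let $W_s\equiv{\rm e}^{-sA}/\phi(s)$ and $m(s)\equiv\langle\tau\rangle_{W_s}$. By Eq. (2), $m(s)$ is finite and continuous, and

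$$\phi(s)=\frac1{1+s\,m(s)},\qquad \mathcal B(W_s)=\frac{\phi(s/2)}{\sqrt{\phi(s)}} . \tag{16}$$

We again treat both tails together, fixing a number $m$ as follows:

$$\begin{aligned}&\text{left tail:}&&\gamma=\gamma_-,&&\Lambda=(0,1],&&0<m<m_-,&&s,\zeta\ge0,\\ &\text{right tail:}&&\gamma=\gamma_+,&&\Lambda=[1,\infty),&&m>m_+,&&s,\zeta\le0.\end{aligned}$$

It suffices to show $P\equiv\mathbb P(n\overline\tau_n/(\gamma m)\in\Lambda)\le\alpha$ and to let $m$ tend to the respective endpoint. If $m_-=0$, the left tail is trivial. Define

$$L(r)\equiv\int_\Lambda\frac{v^{n-1}{\rm e}^{-rv}}{(n-1)!}\,dv,\qquad D(\zeta)\equiv\sup_{y>0}\,y^nL(y-\gamma\zeta),$$

where $r\in\mathbb R$ for the left tail and $r>0$ for the right tail. For $r>0$ we have $r^nL(r)=\mathbb P(R/r\in\Lambda)$. Thus $\gamma^nL(\gamma)=\alpha$ and $D(0)=1$. The Laplace transform $L$ is log-convex, and so is the supremum $D$.

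*Step 1: A refined Chernoff bound.* By assumption $\tau_i=\Theta_i\xi_i$ in law, with independent unit exponentials $\xi_i$ and independent $\Theta_i$ equal to $1/\mu_k$ with probability $w_k$. The sum $R=\sum_i\xi_i$ is independent of the ratios $\xi_i/R$. Hence $n\overline\tau_n=RM$, where $0<M\le1/\mu_1$ is independent of $R$. For $s>-\mu_1$ this gives $\phi(s)^n=\langle(1+sM)^{-n}\rangle$.

Put $r=\gamma m/M$ and $y=r(1+sM)=r+\gamma sm>0$. Then

$$P=\langle r^nL(r)\rangle=\Big\langle\frac{y^nL(y-\gamma sm)}{(1+sM)^n}\Big\rangle\le D(sm)\,\phi(s)^n . \tag{17}$$

*Step 2: Bounds on $D$.* The function $L^{-1/n}$ is convex. Differentiating twice shows that this is equivalent to the density $\chi(v)\propto v^{n-1}{\rm e}^{-rv}\mathbb 1_\Lambda(v)$, with mean $\bar v$, having variance at most $\bar v^2/n$.

This is a classical moment inequality [25], and we recall the argument. Let $\chi_0$ be the Gamma density with shape $n$ and mean $\bar v$, whose variance is $\bar v^2/n$. The ratio $\chi/\chi_0$ is log-concave, so $\{\chi>\chi_0\}$ is an interval with endpoints $v_1<v_2$. Equality of masses and means forces $v_2<\infty$. Then $\int(v-v_1)(v-v_2)(\chi-\chi_0)\,dv\le0$, which is the claim.

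Bounding $L^{-1/n}$ by its tangent at $\gamma$ gives

$$L(r)^{-1/n}\ge L(\gamma)^{-1/n}\,\frac{r+\gamma\zeta_*}{\gamma(1+\zeta_*)},\qquad 1+\zeta_*\equiv\frac n{\langle R\,|\,R/\gamma\in\Lambda\rangle}.$$

Here $\zeta_*>0$ for the left tail and $-1<\zeta_*<0$ for the right tail. It follows that

$$D(\zeta_*)\le\alpha\,(1+\zeta_*)^n. \tag{18}$$

For $\zeta=\vartheta\zeta_*$ with $\vartheta\in[0,1]$, log-convexity of $D$ and concavity of the logarithm then give

$$D(\zeta/2)\le(1+\zeta_*)^{n\vartheta/2}\le(1+\zeta)^{n/2}. \tag{19}$$

*Step 3: Two cases.* Let $s_*\equiv\zeta_*/m$, and consider all $s>-\mu_1$ between $0$ and $s_*$.

Suppose $m(s)=m$ for one such $s$. Since $m\notin\mathcal M(b)$, we have $\mathcal B(W_s)^n<\alpha$. Equation (17) at $s/2$, together with Eqs. (19) and (16), yields

$$P\le(1+sm)^{n/2}\phi(s/2)^n=\mathcal B(W_s)^n<\alpha.$$

Otherwise $m(s)-m$ keeps the sign it has at $s=0$, where $m(0)=\langle\tau\rangle\in\mathcal M(b)$. For either tail this means $s\,m(s)\ge sm$, so $\phi(s)\le1/(1+sm)$ throughout the range. In particular $\phi$ is bounded there, which forces $s_*>-\mu_1$. Equations (17) and (18) at $s=s_*$ now give $P\le\alpha$. ∎

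*Appendix IV: Proof of Theorem 2.—*(a) Suppose $b>\alpha^{1/(2n)}$, and choose $\delta$ with $\alpha^{1/n}<1-\delta<b^2$. Connect states $1$ and $2$ only to the target, with exit rates $1$ and $1/\theta$. Choose the rates out of the target such that $\tilde p=(1-\delta,\delta)$. The network is a tree, so detailed balance holds.

An overlap of at least $b$ requires $b\le\sqrt{1-\delta}+\sqrt{p_0(2)}$. Hence $\int u\,p_0\ge\theta\,(b-\sqrt{1-\delta})^2$. With probability $(1-\delta)^n>\alpha$ all realizations start in state $1$, and on this event the law of $U$ does not depend on $\theta$. Validity therefore fails for large $\theta$.

(b) There is only one state outside the target, so $p_0=\tilde p$. Moreover, $n\overline\tau_n/\langle\tau\rangle$ has the law of $R$. Validity means $\mathbb P(R<n/c)\le\alpha$, that is, $c\ge n/\gamma_-$.

(c) Let $x_t$ be the time since the last event of a stationary renewal process whose waiting times exceed $t$ with probability $(1+t)^{-\beta-1}$, where $\beta>2$. This is a stationary Markov process. For the target $a=\{0\}$ we have $x_0=A$, $S(t)=(1+t)^{-\beta}$, and $h(t)=(1+t)/\beta$. Thus $\sigma_h=\sigma_\tau/\beta$, where $\sigma_\tau^2<\infty$ is the variance of $\tau$.

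Here every admissible $p_0$ is a preparation, so the lower bound in Eq. (4) applies with $\eta^2\le2\ell/n$. Let $\Phi$ be the standard normal distribution function. Validity for all large $n$ and the central limit theorem give

$$\alpha\ge\Phi\Big(-\frac{2\sqrt{2\ell}}\beta-\frac{C\langle\tau\rangle}{\sigma_\tau}\Big).$$

As $\beta\downarrow2$ we have $\langle\tau\rangle\to1$ and $\sigma_\tau\to\infty$. Hence $\sqrt{2\ell}\ge z_\alpha$. ∎

*Appendix V: Proof of Theorem 3.—*Hopf's lemma [19] states the following. If $\hat K$ is a positive contraction of $L^1(\tilde p)$ and $\psi\in L^1(\tilde p)$, then $\int_E\psi\,\tilde p\ge0$, where $E=\{\sup_{l\ge1}\sum_{i=0}^{l-1}\hat K^i\psi>0\}$.

Fix an integer $N$, put $d=T/N$, and define $\hat K\psi(x)\equiv\langle\psi(x_d)\mathbb 1_{\tau>d}\,|\,x_0=x\rangle$. Since $\tau>d$ implies $d\notin Z$, stationarity makes $\hat K$ a positive contraction of $L^1(\tilde p)$. By the Markov property, $S_i\equiv\hat K^i1$ is the survival probability from $x$ at time $id$.

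Take $\psi=(1+\varepsilon)S_N-\varepsilon$. For $l>N$,

$$\sum_{i=0}^{l-1}\hat K^i\psi=(1+\varepsilon)\sum_{i=N}^{N+l-1}S_i-\varepsilon\sum_{i=0}^{l-1}S_i\ \ge\ \sum_{i=N}^{l-1}S_i-\varepsilon\sum_{i=0}^{N-1}S_i .$$

Survival probabilities decrease in time, so $d\sum_{i\ge N}S_i\ge u-u_T$ and $d\sum_{i<N}S_i\le u_T+d$. Hence $E$ contains $\{u>(1+\varepsilon)u_T+\varepsilon d\}$. Hopf's lemma gives

$$\varepsilon\,\tilde p(E)\le(1+\varepsilon)\int_ES_N\,\tilde p\le(1+\varepsilon)S(T),$$

and letting $N\to\infty$ proves Eq. (5).

To see that the constant is optimal, take states $1,2,3$ with $\tilde p=(\delta/\varepsilon,\ \delta,\ 1-\delta-\delta/\varepsilon)$ for small $\delta>0$. States $1$ and $3$ jump to the target at unit rate. State $2$ is connected only to state $1$, with rate $\varepsilon\omega$ for $1\to2$ and rate $\omega$ for $2\to1$. The rates out of the target are chosen to satisfy detailed balance.

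Then $u(1)=1+\varepsilon$ for every $\omega$. As $\omega\to0$ we have $u_T(1)\to1-{\rm e}^{-T}$, $u(2)\to\infty$, and $S(T)\to\delta+(1-\delta){\rm e}^{-T}$. For small $\omega$ the left side of Eq. (5) is therefore at least $(1+1/\varepsilon)\delta$. Taking $T$ large shows that the constant cannot be lowered.

Finally, $S(\tau_n^+)$ is the minimum of $n$ independent uniform variables and has mean $1/(n+1)$. Averaging Eq. (5) over $T=\tau_n^+$ shows that $u_T(x)\le u(x)\le(1+\varepsilon)u_T(x)$, except with probability at most $(1+1/\varepsilon)/(n+1)$. Given $x$ and $T$, the $k$ durations are independent, lie in $[0,T]$, and have mean $u_T(x)$. Hoeffding's inequality [26] gives $\mathbb P(|\hat u-u_T(x)|>\Delta)\le\alpha$. A union bound proves Eq. (6). ∎

---

[1] R. Bebon and A. Godec, Controlling uncertainty of empirical first-passage times in the small-sample regime, Phys. Rev. Lett. **131**, 237101 (2023), arXiv:2301.08732.

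[2] R. Bebon and A. Godec, Concentration of empirical first-passage times, arXiv:2501.03810.

[3] R. Bebon and A. Godec, Thermodynamic concentration inequalities, arXiv:2609.04162.

[4] D. J. Aldous and M. Brown, IMS Lecture Notes Monogr. Ser. **22**, 1 (1992).

[5] N. Berestycki, J. Hermon, and L. Teyssier, Stationary hitting times on vertex-transitive graphs, arXiv:2601.03864.

[6] T. Haris, F. Spaeh, S. Dragazis, and C. Tsourakakis, Estimating hitting times locally at scale, arXiv:2511.04343.

[7] D. Hsu *et al.*, Mixing time estimation in reversible Markov chains from a single sample path, arXiv:1708.07367.

[8] R. R. Bahadur and L. J. Savage, Ann. Math. Stat. **27**, 1115 (1956).

[9] N. Vlassis and P. S. Thomas, An exact distribution-free test for means of nonnegative random variables, preprint (2026).

[10] B. Epstein and M. Sobel, J. Am. Stat. Assoc. **48**, 486 (1953).

[11] M. Zelen and M. C. Dannemiller, Technometrics **3**, 29 (1961).

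[12] L. A. Baxter and S. T. Rachev, Stat. Probab. Lett. **10**, 37 (1990).

[13] J. H. Wilkinson, *Rounding Errors in Algebraic Processes* (Prentice-Hall, 1963).

[14] D. L. Donoho, Ann. Stat. **16**, 1390 (1988).

[15] A. B. Owen, Biometrika **75**, 237 (1988).

[16] I. Csiszár, Ann. Probab. **12**, 768 (1984).

[17] M. Kac, Bull. Am. Math. Soc. **53**, 1002 (1947).

[18] S. Bobkov and M. Ledoux, Probab. Theory Relat. Fields **107**, 383 (1997).

[19] E. Hopf, J. Rational Mech. Anal. **3**, 13 (1954); A. M. Garsia, J. Math. Mech. **14**, 381 (1965).

[20] R. V. Chacon and D. S. Ornstein, Illinois J. Math. **4**, 153 (1960).

[21] R. Basu, J. Hermon, and Y. Peres, Ann. Probab. **45**, 1448 (2017).

[22] W. Beckner, Ann. Math. **102**, 159 (1975); H. J. Brascamp and E. H. Lieb, Adv. Math. **20**, 151 (1976).

[23] E. A. Carlen and D. Cordero-Erausquin, Geom. Funct. Anal. **19**, 373 (2009).

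[24] J. Chen and H. Rubin, Stat. Probab. Lett. **4**, 281 (1986).

[25] S. Karlin, F. Proschan, and R. E. Barlow, Pacific J. Math. **11**, 1023 (1961).

[26] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).
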